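\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title{Demixing Sparse Signals from Nonlinear Observations\\ in Sublinear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $x=\Phi w+\Psi z$, where $\Phi,\Psi$ are incoherent orthonormal bases of $\R^n$ and $w,z$ are $s$-sparse. Soltani and Hegde estimate $w$ and $z$ from $m$ observations $y_i=g(\ip{a_i}{x})+e_i$ in time about $mn$, which they describe as essentially optimal. We show that this cost comes from the choice of measurement matrix, and can be avoided with almost no loss in sample complexity.

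For every sufficiently incoherent pair of bases we construct a random matrix with isotropic rows, and a decoder that runs in time $s^{2+\beta}\polylog n$ for any fixed $\beta>0$. If $g$ is an unknown monotone link, then $O(s\log n\log\log s)$ noisy observations give any fixed accuracy for \emph{all} pairs $(w,z)$ at once. For a fixed pair, $O(s\log n)$ observations suffice. The time then drops to $s^{1+\beta}\polylog n$ if one accepts the error term, proportional to the incoherence parameter, that is present in the earlier guarantee. If $g$ is known and has derivative bounded below, the decoder converges linearly to the noise level. By contrast, any decoder for an i.i.d.\ Gaussian matrix must read $\Omega(ns/\log m)$ of its entries.

A special case is uniform one-bit compressive sensing in sublinear time from $O(s\log n\log\log s)$ bits. The earlier schemes of this kind that we know of use $\Omega(s^2)$ bits.
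\end{abstract}

\section{Introduction}

\subsection{Setup}

Demixing is the task of splitting a signal into structured components. We consider
\[
x=\Phi w+\Psi z ,
\]
where $\Phi,\Psi$ are orthonormal bases of $\R^n$ and each of $w,z$ has at most $s$ nonzero entries. The bases must be incoherent for the components to be identifiable. This is measured by a parameter $\varepsilon$ (Definition~\ref{def:inc}). The signal is seen only through
\begin{equation}\label{eq:model}
y_i=g(\ip{a_i}{x})+e_i,\qquad i=1,\dots,m,
\end{equation}
where the $a_i$ are the rows of a matrix $A$, the function $g$ is a nonlinear \emph{link}, and the $e_i$ are noise.

Soltani and Hegde~\cite{SH} gave two algorithms for this model. \textsc{OneShot} does not know $g$, and reaches error $\kappa+O(\varepsilon)$, up to scale, from $O(\kappa^{-2}s\log(n/s))$ Gaussian measurements. \textsc{DHT} knows $g$ and converges linearly. Both correlate the data with all $2n$ basis vectors, at a cost of order $mn$ per pass.

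However, the data consist of $m$ numbers and the answer consists of $2s$ numbers. It is therefore natural to ask whether the decoding time has to grow polynomially with $n$. For linear measurements of a signal that is sparse in one basis, it does not. Two obstacles keep those methods from applying to \eqref{eq:model}. First, in the basis $\Phi$ the second component is dense interference, as strong as the first component, and it may be chosen after $A$ is drawn. Second, with an unknown link one cannot subtract the part of the signal already found in order to uncover the rest.

\subsection{Our Contributions}

We allow $A$ to be designed, but keep every row isotropic, so that the sensing power is that of a Gaussian row. The bases are arbitrary subject to $\varepsilon\le1/5$; they need not have fast transforms. Fix a small $\beta>0$.

\begin{enumerate}
\item \textbf{Unknown $g$.} Let $g$ be monotone and possibly discontinuous. With
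\[
m=O\big(\kappa^{-2}s\log n\,(\log\tfrac1\kappa+\log\log s)\big)
\]
observations, one draw of $A$ allows all signals to be demixed to error $\kappa$ in time $(s/\kappa^2)^{2+\beta}\polylog n$ (Theorem~\ref{thm:unknown}). For a fixed signal, $m=O(\kappa^{-2}s\log n)$ suffices. When $s\le n^{1-\beta}$, this is the order needed even for a linear link with Gaussian noise~\cite{CD}. The guarantee of \textsc{OneShot} itself can be met in time $s^{1+\beta}\poly(\kappa^{-1}\log n)$ (Theorem~\ref{thm:fast}).

\item \textbf{Known $g$.} If $g'\ge l_1>0$, then $O(s\log n\log\log s)$ observations give linear convergence for all signals, at a cost of $s^{2+\beta}\polylog n$ per iteration (Theorem~\ref{thm:known}).

\item \textbf{Gaussian measurements.} If $A$ has i.i.d.\ Gaussian entries, every decoder reads $\Omega(ns/(\kappa^2\log m))$ of them (Theorem~\ref{thm:lower}). So the running time in~\cite{SH} is optimal up to logarithms for such matrices when they are not preprocessed.
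\end{enumerate}

Table~\ref{tab} compares the guarantees. Our running times beat $mn$ by a power of $n$ whenever $s/\kappa^2\le n^{1-\beta}$.

\begin{table}[t]
\centering\small
\caption{\emph{Orders of magnitude. Our running times omit factors $\polylog n$. The rows with a known link refer to noiseless data.}}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Method & Samples & Time & Error & Signals & Link\\ \hline
\textsc{OneShot}~\cite{SH} & $\frac{s}{\kappa^2}\log\frac ns$ & $mn$ & $\kappa+\varepsilon$ & fixed & unknown\\ \hline
Theorem~\ref{thm:fast} & $\frac{s}{\kappa^2}\log n$ & $s^{1+\beta}\poly(\frac1\kappa)$ & $\kappa+\varepsilon$ & fixed & unknown\\ \hline
Theorem~\ref{thm:unknown}(b) & $\frac{s}{\kappa^2}\log n$ & $(s/\kappa^2)^{2+\beta}$ & $\kappa$ & fixed & unknown\\ \hline
Theorem~\ref{thm:unknown}(a) & $\frac{s}{\kappa^2}\log n\,\log\frac{\log s}{\kappa}$ & $(s/\kappa^2)^{2+\beta}$ & $\kappa$ & all & unknown\\ \hline
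\textsc{DHT}~\cite{SH} & $s\log\frac ns$ & $mn\log\frac1\kappa$ & $\kappa$ & all & known\\ \hline
Theorem~\ref{thm:known} & $s\log n\log\log s$ & $s^{2+\beta}\log\frac1\kappa$ & $\kappa$ & all & known\\ \hline
\end{tabular}
\end{table}

\subsection{Techniques}

The algorithms of~\cite{SH} are \emph{myopic}: they threshold in each basis while ignoring the other component. We make the measurements myopic too. For each basis we use a matrix, which we call a \emph{sieve}, whose measurement signs reveal a short list containing almost all the energy of the large coordinates of $\Phi^Tx$ or $\Psi^Tx$. Correlations are then computed only on this list.

The main work is to make the sieve succeed on $n^{O(s)}$ arbitrary vectors at once, with barely more than $s\log n$ rows. One hashing scale is not enough. Finding coordinates of size $s^{-1/2}$ calls for about $s$ buckets, which leaves only about $\log n$ rows per coordinate. A large coordinate can then be cancelled in all its rows by small coordinates of negligible total energy. Giving each dyadic magnitude its own scale repairs this, but costs a factor $\log s$.

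We show that a scale with $D$ independent repetitions can serve a range of magnitudes that is \emph{polynomial} in $D$. To see this, we split the vector into a coarsely rounded part and a flat remainder. The rounded part can hide a coordinate fairly easily, but it takes so few values that the union bound is cheap. The remainder takes many values, but the probability that it hides a set of coordinates is exponentially small in their \emph{energy}, and not only in their number. Thus $D$ may be raised to a power from one scale to the next, and $O(\log\log s)$ scales suffice.

\subsection{Organization}

Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:pre} fixes notation and assumptions. Section~\ref{sec:alg} states the algorithms and theorems, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:con} lists what remains open. We report no experiments.

\section{Applications and Related Work}\label{sec:rel}

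Model \eqref{eq:model} describes a superposition, such as point sources on a smooth background, recorded by a device that saturates, quantizes or is poorly calibrated. Our results apply when the measurement patterns are programmable and one matrix is reused for many signals.

Estimation under an unknown link by correlation and projection is analyzed in~\cite{PVY}, on which \textsc{OneShot} builds. Later work gives uniform guarantees~\cite{ABC}, optimal rates for quantized data~\cite{MM,CY}, instance optimality~\cite{CM}, and demixing with nonconvex penalties~\cite{Tak}. These methods all take time at least linear in $n$. For the sign link, \cite{MM,CY} have a better dependence on $\kappa$ than we do.

For linear measurements, uniform recovery in sublinear time is known with error controlled by the $\ell_1$ norm of the tail~\cite{GSTV,PS,GLPS}. In demixing, the tail $\Phi^T\Psi z$ can have $\ell_1$ norm $\sqrt n\|z\|_2$, so these bounds are not useful. Control by the $\ell_2$ norm of the tail is possible for a fixed vector~\cite{CCF,LNNT}, but needs $\Omega(n)$ rows if it is to hold for all vectors~\cite{CDD}. The low-risk schemes of~\cite{GNPRS,LNW} lie between these two cases. They are the closest in spirit to our sieve, but they rely on the linearity of the observations.

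Nakos~\cite{Nak17,Nak19} gave sublinear-time decoders for sign measurements in one basis. For a fixed signal these use $O(s\log n)$ bits at constant accuracy. The uniform scheme in~\cite{Nak17} uses at least quadratically many bits in $s$. Li and Mazumdar~\cite{LM} recover supports from signs in sublinear time, with nearly linear sample size when a fraction of the support may be missed. The missed fraction can carry most of the energy, so this does not give an $\ell_2$ guarantee. We know of no earlier sublinear-time result for an unknown link, or for an arbitrary incoherent pair of bases.

Several of our tools are borrowed. Hashing with random signs is from~\cite{CCF}, the use of several scales from~\cite{GSTV}, and two-layer hashing from~\cite{PS,GLPS}. Indices are encoded with the code of~\cite{LNNT}, which~\cite{Nak19} also applied to signs. We speed up its decoder by the local search of~\cite{GLPS}. The outer iteration is iterative hard thresholding~\cite{BD}. The new ingredient is Theorem~\ref{thm:sieve}, with its doubly logarithmic number of scales.

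\section{Preliminaries}\label{sec:pre}

Write $\Gamma=[\Phi\ \Psi]$ and $t=[w;z]$, so that $x=\Gamma t$ and $\|\Gamma\|=\sqrt2$. Let $\Sigma_k$ be the set of vectors in $\R^{2n}$ with at most $k$ nonzero entries in each half. The map $\mathcal P$ keeps the $s$ entries of largest magnitude in each half. For an index set $L$, the vector $b_L$ agrees with $b$ on $L$ and vanishes elsewhere. Put
\[
\|b\|_*=\max\{\|b_J\|_2: J\text{ has at most $2s$ indices in each half}\}.
\]
The unit ball of $\R^n$ is $B_2^n$, and logarithms are natural. A random row $a$ is \emph{isotropic} if $\E aa^T=I$.

\begin{definition}[Incoherence~\cite{SH}]\label{def:inc}
The parameter $\varepsilon$ is the largest value of $|\ip{\Phi u}{\Psi v}|$ over $s$-sparse unit vectors $u,v$.
\end{definition}

We assume $\varepsilon\le1/5$ and $s\le n/2$. The noise variables are independent of each other and of $A$, have mean zero, and have subgaussian norm at most $\tau$. Statements about all signals refer to a single draw of $A$ and of the noise. We use one of two assumptions on the link.

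\begin{ass}[Unknown link]\label{ass:unknown}
The function $g$ is nondecreasing. For a known constant $\Lambda\ge1$ we have $|g(u)|\le\Lambda(1+|u|)$, $\tau\le\Lambda$, and $\mu:=\E[\xi g(\xi)]\ge1/\Lambda$, where $\xi\sim N(0,1)$.
\end{ass}

\begin{ass}[Known link]\label{ass:known}
The function $g$ is differentiable with $g'\ge l_1>0$, and $g^{-1}$ can be evaluated at unit cost.
\end{ass}

Fix $\beta\in(0,1/3]$. Constants, including those in $O(\cdot)$, may depend on $\beta$, on $\Lambda$, and on the width $r$ defined below. We assume that $n$ exceeds such a constant.

Time is counted in arithmetic operations and memory accesses. The decoder has random access to tables that do not depend on the signal: the products of our matrices with $\Gamma$, the matrix $\Phi^T\Psi$, and the hash maps. They are built once, in polynomial time. Estimates are returned as lists of nonzero entries.

The sieve uses only the following weak information about a measurement.

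\begin{definition}[Reading]
Let $S$ be a matrix, some of whose rows are marked \emph{faulty}. An \emph{$r$-reading} of $Sv$ is any vector of signs that equals $\sign\ip av$ at each nonfaulty row $a$ with $|\ip av|\ge r$.
\end{definition}

Finally, we need a code for indices. The next lemma is derived from~\cite{LNNT} in Section~\ref{sec:code}.

\begin{lemma}\label{lem:code}
There is an absolute constant $\alpha\in(0,1)$ with the following property. Let $4\le Y\le n^2$ and $d=\lceil\log n/\log Y\rceil$. There is an integer $d'$, with $\log Y\le d'=O(\log Y)$, such that for all maps $h_1,\dots,h_d:[n]\to[Y]$ there are maps $c_{l,k}:[n]\to\{\pm1\}$, for $l\le d$ and $k\le d'$, and a decoder as follows. Given any maps $f_{l,k}:[Y]\to\{\pm1\}$, it runs in time $Y\polylog n$. Its output is a list containing every $j$ such that $f_{l,k}(h_l(j))\ne c_{l,k}(j)$ for at most $4\alpha dd'$ pairs $(l,k)$.
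\end{lemma}

Note that $\log n\le d\log Y\le dd'=O(\log n)$.

\section{Algorithms and Theoretical Results}\label{sec:alg}

\subsection{The sieve}

A \emph{block} with parameters $(B,Y)$ is built as follows, with all draws independent and uniform. Draw maps $h_1,\dots,h_d:[n]\to[Y]$, and call $h_l(j)$ the \emph{name} of $j$ in \emph{segment} $l$. Take $c_{l,k}$ from Lemma~\ref{lem:code}, and call each pair $(l,k)$ a \emph{test}. For each test, draw a map $\pi_{l,k}:[Y]\to[B]$ and signs $\xi_{l,k}(j)$, $j\in[n]$. In this test, $j$ lies in \emph{bucket} $\pi_{l,k}(h_l(j))$. Each bucket of each test gives two rows:
\begin{equation}\label{eq:rows}
a(j)=\sqrt B\,\xi_{l,k}(j)\,\mathbf 1\{j\text{ lies in the bucket}\},\qquad a'(j)=a(j)\,c_{l,k}(j).
\end{equation}
Both rows are isotropic. To decode the block from a reading, let $f_{l,k}(\nu)$ be the product of the two signs of bucket $\pi_{l,k}(\nu)$, and apply Lemma~\ref{lem:code}.

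The sieve has parameters $R\ge1$, $\kappa\in(0,1/2]$ and $r\ge1$. Put $K=R/\kappa^2$ and $\gamma=\beta/2$. If $K>n$, the sieve has no rows and returns $[n]$. Otherwise let $D_0=1$ and $D_{i+1}=\Theta_iD_i$, where
\[
\Theta_i=\begin{cases}2&\text{if }D_i<\max\{\kappa^{-4},2^{1/\gamma}\}\quad\text{(a \emph{narrow} level)},\\ D_i^{\gamma}&\text{otherwise}\quad\text{(a \emph{wide} level)}.\end{cases}
\]
There is one \emph{level} for each $i$ with $D_i\le K$. Level $i$ has threshold $\lambda_i$ and consists of $M_i$ independent blocks with parameters $(B_i,Y_i)$, where
\begin{equation}\label{eq:params}
\lambda_i=D_i/K,\qquad B_i=\lceil C_0/\lambda_i\rceil,\qquad Y_i=\lceil(3\Theta_iB_i)^{1+\gamma}\rceil,\qquad M_i=\lceil C_1D_i\rceil .
\end{equation}
Here $C_0,C_1$ are large constants. The levels are independent, and the matrix $S$ stacks all their rows. The procedure \textsc{Sieve} returns the union of the lists of all blocks.

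\begin{theorem}[Performance of \textsc{Sieve}]\label{thm:sieve}
There is an absolute constant $p_0>0$ such that the following holds. Let rows be faulty independently of each other and of $S$, each with probability at most $p_0$. The matrix $S$ has $O(K\log n\,(\log\frac1\kappa+\log\log4R))$ rows, and \textsc{Sieve} runs in time $K^{1+\beta}\polylog n$.
\begin{enumerate}
\item[(a)] Let $\mathcal V\subset B_2^n$ be any set of at most $n^R$ vectors. With probability at least $1-1/n$, for every $v\in\mathcal V$ and every $r$-reading of $Sv$, the output $L$ satisfies
\[
\sum_{j\notin L:\ v_j^2\ge1/K}v_j^2\le C\kappa^2 .
\]
\item[(b)] Level $0$ has $O(K\log n)$ rows. For fixed $v\in B_2^n$, with probability at least $1-n^{-7}$, level $0$ alone finds all $j$ with $v_j^2\ge1/K$ from every $r$-reading.
\end{enumerate}
\end{theorem}

No sparsity is assumed in this theorem, which is why it tolerates the second component. For demixing we take $R=24s$ and
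\[
A_1=[S\Phi^T;\,S\Psi^T].
\]
Given a sign vector $\sigma$ indexed by the rows of $A_1$, we decode the two halves separately and write $\textsc{Sieve}(\sigma)\subset[2n]$ for the result. To estimate values we use an independent matrix $A_0$ with $m_0=\lceil C\kappa^{-2}s\log n\rceil$ rows and i.i.d.\ $N(0,1)$ entries.

\subsection{When the link function $g$ is unknown}

The matrix $A$ consists of $A_0$ and a constant number of copies of each of $A_1$ and $-A_1$. Let $y_0$ be the observations from $A_0$. Let $y_+$ and $y_-$ be the observations from $A_1$ and $-A_1$, averaged over the copies.

\begin{algorithm}[h]
\caption{Demixing with an unknown link}\label{alg:unknown}
\begin{algorithmic}
\STATE $L\leftarrow\textsc{Sieve}(\sign(y_+-y_-))$
\STATE $b\leftarrow(m_0^{-1}\Gamma^TA_0^Ty_0)_L$,\quad $t^0\leftarrow0$
\FOR{$k=0,1,\dots,\lceil C\log(1/\kappa)\rceil$}
\STATE $L_k\leftarrow\textsc{Sieve}(\sign(A_1\Gamma t^k))$\qquad\{computed from the tables\}
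\STATE $t^{k+1}\leftarrow\mathcal P\big(t^k+b-(\Gamma^T\Gamma t^k)_{L_k}\big)$
\ENDFOR
\STATE \textbf{Return} the last iterate $\widehat t$
\end{algorithmic}
\end{algorithm}

An unknown link hides the scale of $x$, so we normalize $\|x\|_2=1$ and estimate $\mu t$. In the next statements, the matrices are built with $\kappa$ replaced by a small constant multiple of it.

\begin{theorem}[Unknown link]\label{thm:unknown}
Let Assumption~\ref{ass:unknown} hold and let $1/n\le\kappa\le1/2$. Algorithm~\ref{alg:unknown} runs in time $(s/\kappa^2)^{2+\beta}\polylog n$.
\begin{enumerate}
\item[(a)] It uses $m=O(\kappa^{-2}s\log n\,(\log\frac1\kappa+\log\log4s))$ isotropic rows. With probability at least $1-4/n$,
\[
\|\widehat t-\mu t\|_2\le\kappa\qquad\text{for all }t\in\Sigma_s\text{ with }\|\Gamma t\|_2=1 .
\]
\item[(b)] Suppose that only level $0$ of the sieve is measured and used for $L$. Then $m=O(\kappa^{-2}s\log n)$, and the same bound holds for each fixed $t$ with probability at least $1-4/n$.
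\end{enumerate}
\end{theorem}

\begin{corollary}[One-bit compressive sensing]\label{cor:onebit}
For fixed $\kappa>0$ there is a matrix $A$ with $O(s\log n\log\log4s)$ rows such that every $s$-sparse unit vector $w$ can be recovered from $\sign(Aw)$ to $\ell_2$ error $\kappa$ in time $s^{2+\beta}\polylog n$.
\end{corollary}

If an error term proportional to $\varepsilon$ is acceptable, as it is for \textsc{OneShot}, the time can be brought close to the size of the output.

\begin{theorem}[Almost linear time]\label{thm:fast}
Under the hypotheses of Theorem~\ref{thm:unknown}, there are a random matrix with $O(\kappa^{-2}s\log n)$ isotropic rows and a decoder with running time $s^{1+\beta}\poly(\kappa^{-1}\log n)$ such that, for each fixed $t\in\Sigma_s$ with $\|\Gamma t\|_2=1$,
\[
\|\widehat t-\mu t\|_2\le\kappa+5\mu\varepsilon
\]
with probability $1-O(\log^{-4}n)$.
\end{theorem}

\subsection{When the link function $g$ is known}

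Build $A'=[A_0;A_1]$ with $\kappa$ equal to a small constant. It has $m_*=O(s\log n\log\log4s)$ rows. Let $A$ consist of $q\ge1$ copies of $A'$, and let $\bar y$ be the observations averaged over the copies. Algorithm~\ref{alg:known} applies the sieve to the residual.

\begin{algorithm}[h]
\caption{Demixing with a known link}\label{alg:known}
\begin{algorithmic}
\STATE $t^0\leftarrow0$
\FOR{$k=0,1,\dots$}
\STATE $[\rho_0;\rho_1]\leftarrow g^{-1}(\bar y)-A'\Gamma t^k$\qquad\{residuals of $A_0$ and $A_1$\}
\STATE $L_k\leftarrow\textsc{Sieve}(\sign\rho_1)$
\STATE $t^{k+1}\leftarrow\mathcal P\big(t^k+(m_0^{-1}\Gamma^TA_0^T\rho_0)_{L_k}\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Known link]\label{thm:known}
Let Assumption~\ref{ass:known} hold and let $m=qm_*$. With probability at least $1-4/n$, for all $t\in\Sigma_s$ and all $k$,
\[
\|t^k-t\|_2\le0.9^k\|t\|_2+\frac{C\tau}{l_1}\sqrt{\frac{s\log n\log\log4s}{m}} .
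\]
After $O(m)$ operations to form $g^{-1}(\bar y)$, each iteration takes time $s^{2+\beta}\polylog n$.
\end{theorem}

\subsection{When the measurements are i.i.d.\ Gaussian}

The last result holds already for one component and a linear link.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $y=Aw+e$, where $A\in\R^{m\times n}$ and $e$ have i.i.d.\ $N(0,1)$ entries. Let $m\ge2$, $2\le s\le n/100$ and $\kappa\le1/4$. Suppose that a randomized algorithm receives $y$ and adaptively reads at most $T$ entries of $A$. If it estimates each $s$-sparse unit vector $w$ to $\ell_2$ error $\kappa$ with probability at least $2/3$, then
\[
T\ge\frac{c\,ns}{\kappa^2\log m}
\]
for an absolute constant $c>0$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{The index code}\label{sec:code}

We use the following result of Larsen, Nelson, Nguyen and Thorup~\cite{LNNT}. Bun, Nelson and Stemmer~\cite{BNS} put it in this form, as a \emph{unique-list-recoverable code}.

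\begin{lemma}[\cite{LNNT,BNS}]\label{lem:lnnt}
There is an absolute constant $\alpha_0\in(0,1/4]$ such that, for $d\le\log_2n$ and any maps $h_1,\dots,h_d:[n]\to[Y]$, there are strings $E_l(j)$ of $O(\log Y+d^{-1}\log n)$ bits and a decoder as follows. Its input is a set of triples $(l,\nu,\text{string})$ in which each pair $(l,\nu)$ occurs at most once. It runs in time polynomial in the input length and $\log n$. Its output contains every $j$ for which $(l,h_l(j),E_l(j))$ is present for at least $(1-\alpha_0)d$ values of $l$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Take an expander $F$ on $[d]$, with degrees at most an absolute constant $\Delta$, such that at least $\min\{|U|,d-|U|\}$ edges leave every set $U$. The \emph{message} of $j$ in segment $l$ consists of $E_l(j)$ and the names $h_{l'}(j)$ for all neighbors $l'$ of $l$. It has $O(\log Y)$ bits. Let $(c_{l,k}(j))_{k\le d'}$ be its encoding in a binary code of constant rate that corrects a constant fraction of errors in polynomial time~\cite{Spi}.

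For each $(l,\nu)$, decode $(f_{l,k}(\nu))_k$ to one message. This message points to at most $\Delta$ other pairs. From each starting pair, follow all pointers for $O(\log d)$ steps, and apply Lemma~\ref{lem:lnnt} to the $d^{O(1)}$ pairs reached. The total time is $Y\polylog n$.

Let $j$ be as in the statement, and let $Z$ be the set of segments in which its message is decoded wrongly. If $\alpha$ is small enough, then $|Z|\le\alpha_0d/(6\Delta^2)$. It suffices to find a ball of radius $O(\log d)$ in $F-Z$ with at least $(1-\alpha_0)d$ vertices. We argue as in~\cite{Upf}.

Let $U$ be a largest set of at most $d/2$ vertices of $F-Z$ that has at most $|U|/2$ boundary edges in $F-Z$. Expansion gives $|U|\le2\Delta|Z|\le d/4$. Hence $Z'=Z\cup U$ has at most $\alpha_0d/(2\Delta)$ elements. Consider a nonempty set $U'$ in $F-Z'$. If $|U'|\le d/4$, it has more than $|U'|/2$ boundary edges in $F-Z'$, by the maximality of $U$. If $d/4<|U'|<(1-\alpha_0)d$, it has at least $\alpha_0d-\Delta|Z'|\ge\alpha_0d/2$ such edges. So balls in $F-Z'$ grow by a factor $1+\alpha_0/(2\Delta)$ per step until they have $(1-\alpha_0)d$ vertices.
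\end{proof}

\subsection{Analysis of \textsc{Sieve}}

We begin with a bound on collisions.

\begin{lemma}\label{lem:balls}
Throw balls of weights $p_i\ge0$, with $\sum p_i\le1$, independently and uniformly into $H$ bins. Let $\zeta H\ge1$, and let $Q$ be a set of balls, each of weight at least $\zeta$. Let $X$ count the balls of $Q$ whose bin contains other balls of total weight at least $\zeta$. Then $\E(\zeta H)^{X/2}\le\ee^{|Q|}$.
\end{lemma}

\begin{proof}
Throw the balls of $Q$ first. Let $Z_i=\min\{1,p_i/\zeta\}$ if ball $i$ lands in a bin holding an earlier ball of $Q$, and $Z_i=0$ otherwise. A bin with $k\ge2$ balls of $Q$ contributes at least $k-1\ge k/2$ to $\sum Z_i$. A bin with one ball of $Q$ contributes at least $1$ if that ball is counted. Thus $X\le2\sum Z_i$. Since $Z_i\in[0,1]$, convexity gives
\[
\E[(\zeta H)^{Z_i}\mid\text{earlier balls}]\le1+\zeta H\cdot\frac{p_i}{\zeta}\cdot\frac{|Q|}{H}\le\ee^{p_i|Q|}.
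\]
Multiplying these bounds proves the lemma.
\end{proof}

For the next two lemmas, fix a level and drop its subscript. It has $N=Md$ segments and $Nd'$ tests. From \eqref{eq:params} we have $\Theta B=O(K)$, so $C_0\le Y\le n^2$, and
\begin{equation}\label{eq:facts}
3\Theta B/Y\le Y^{-\gamma/2},\qquad Y^N\ge n^M,\qquad \ee^{Nd'}\ge n^M .
\end{equation}
Choose absolute constants $\delta\in(0,1/8]$ and $p_0>0$ such that $p:=2p_0+4\ee^{-1/(256\delta)}$ satisfies $2p^\alpha\le1/\ee$. We then take $C_0$ large, and finally $C_1$ large. The \emph{energy} of a set of coordinates is the sum of their squares.

Let $u\in B_2^n$ and $u_j^2\ge\lambda/4$. A test is \emph{clean} for $(u,j)$ if the bucket of $j$ has three properties:
\begin{enumerate}
\item[(i)] its other coordinates have energy less than $2\delta\lambda$;
\item[(ii)] neither of its rows is faulty;
\item[(iii)] both of its rows $a$ satisfy $|\ip au-a(j)u_j|\le\frac14\sqrt B|u_j|$.
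\end{enumerate}
Since $2\delta\lambda\le\lambda/4$, two such indices that satisfy (i) in the same test lie in different buckets. We call $j$ \emph{blocked} for $u$ if at least $3\alpha Nd'$ tests are not clean.

\begin{lemma}[Arbitrary interference]\label{lem:blocked}
Fix $u\in B_2^n$ and a nonempty set $Q$ of indices with $u_j^2\ge\lambda/4$. The probability that all $j\in Q$ are blocked is at most $n^{-8D|Q|}$.
\end{lemma}

\begin{proof}
Let $X_1$ count the pairs ($j\in Q$, segment) in which the other coordinates with the name of $j$ have energy at least $\delta\lambda$. Apply Lemma~\ref{lem:balls} in each segment with $\zeta=\delta\lambda$ and $H=Y$. Since $\zeta B\ge\delta C_0\ge1$, we have $\zeta Y\ge Y/B\ge Y^{\gamma/2}$. The segments have independent names, so Markov's inequality gives
\[
\Prob(X_1\ge\alpha N|Q|)\le(\ee\,Y^{-\alpha\gamma/4})^{N|Q|}\le Y^{-\alpha\gamma N|Q|/8}\le n^{-\alpha\gamma M|Q|/8}.
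\]

Now condition on all names, which also fixes the maps $c_{l,k}$. In each segment, the indices of $Q$ not counted by $X_1$ have distinct names. Among these indices, let $X_2$ count the pairs ($j$, test) in which the other names in the bucket of $j$ carry energy at least $\delta\lambda$. Apply Lemma~\ref{lem:balls} in each test, with the names as balls and $H=B$. This gives
\[
\Prob(X_2\ge\alpha Nd'|Q|)\le\big(\ee\,(\delta C_0)^{-\alpha/2}\big)^{Nd'|Q|}\le n^{-M|Q|}.
\]

Next condition on all buckets. The remaining pairs ($j$, test) satisfy (i), so they involve disjoint sets of random signs and of rows. By Hoeffding's inequality, one row violates (iii) with probability at most $2\exp(-\frac{\lambda/64}{4\delta\lambda})$. The remaining pairs therefore violate (ii) or (iii) independently, each with probability at most $p$. The number $X_3$ that do so satisfies
\[
\Prob(X_3\ge\alpha Nd'|Q|)\le(2p^\alpha)^{Nd'|Q|}\le n^{-M|Q|}.
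\]
If all of $Q$ is blocked, then $d'X_1+X_2+X_3\ge3\alpha Nd'|Q|$, so one of the three events occurs. Their total probability is at most $3n^{-\alpha\gamma M|Q|/8}$. This is at most $n^{-8D|Q|}$ for large $C_1$.
\end{proof}

For flat interference, the exponent can be made proportional to the energy of $Q$. Put
\[
\eta=\frac{\gamma}{4\Theta^2B}.
\]

\begin{lemma}[Flat interference]\label{lem:flat}
Fix $u\in B_2^n$ with $\|u\|_\infty^2\le\eta$, a nonempty set $Q$, and weights $\theta_j\in[1,\Theta]$ for $j\in Q$, with sum $W$. Say that a test \emph{drowns} $j$ if a row $a$ of the bucket of $j$ has $|\ip au|>\frac18\sqrt{C_0\theta_j}$. For each test, take the largest total weight of a set of drowned indices of $Q$ in distinct buckets. Let $X$ be the sum of these maxima over all tests. Then
\[
\Prob(X\ge\alpha Nd'W)\le n^{-8DW}.
\]
\end{lemma}

\begin{proof}
In a given segment, let $p_\nu$ be the energy of $u$ on the coordinates named $\nu$. Call $\nu$ \emph{crowded} if $p_\nu>1/(\Theta B)$, and let $I$ be the number of crowded names.

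Fix $k$ names. Their total energy divided by $\eta$ is a sum of independent variables in $[0,1]$, with mean at most $k/(\eta Y)$. If all $k$ names are crowded, this sum exceeds $k/(\eta\Theta B)=4k\Theta/\gamma$. By Chernoff's bound and \eqref{eq:facts}, that has probability at most $(\ee\Theta B/Y)^{4k\Theta/\gamma}\le Y^{-2k\Theta}$. Summing over the possible sets of crowded names gives $\E Y^{\Theta I}\le(1+Y^{-\Theta})^Y\le\ee$. Hence the total $I_{\rm tot}$ over the $N$ segments satisfies
\begin{equation}\label{eq:crowded}
\Prob(\Theta I_{\rm tot}\ge\alpha NW/2)\le\ee^NY^{-\alpha NW/2}\le n^{-\alpha MW/4}.
\end{equation}

Condition on all names. In each segment, form $\tilde u$ by deleting from $u$ the coordinates with crowded names. Define $\tilde X$ like $X$, with $\tilde u$ in place of $u$. A crowded name affects one bucket per test, so $X\le\tilde X+d'\Theta I_{\rm tot}$.

Fix a test, and condition also on the buckets of the names of $Q$. Choose a subset $Q'\subset Q$ lying in distinct buckets. For each $j\in Q'$, choose a sign and one row $a^{(j)}$ of its bucket. There are at most $5^{|Q|}$ such choices. For one of them, put
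\[
Z=\sum_{j\in Q'}\pm\sqrt{\theta_j}\,\ip{a^{(j)}}{\tilde u}.
\]
Averaging $\ee^Z$ over the random signs of the test gives at most a product over the uncrowded names. A name $\nu$ contributes $\exp(\theta_jBp_\nu/2)$ if it is in the bucket of some $j\in Q'$, and $1$ otherwise. Here $\theta_jBp_\nu\le1$. So the names of $Q$ contribute at most $\ee^{|Q|/2}$ in total. The buckets of the other names are still independent and uniform, and each such name contributes on average
\[
1+\frac1B\sum_{j\in Q'}\big(\ee^{\theta_jBp_\nu/2}-1\big)\le1+Wp_\nu .
\]
Thus $\E\ee^Z\le\ee^{|Q|/2+W}$.

Let $\tilde X_0$ be the contribution of this test to $\tilde X$. For some choice, $Z\ge\sqrt{C_0}\tilde X_0/8$. Since $|Q|\le W$,
\[
\E\exp(\sqrt{C_0}\tilde X_0/8)\le5^{|Q|}\ee^{|Q|/2+W}\le\ee^{4W}.
\]
The tests are independent given the names. Therefore, for large $C_0$,
\[
\Prob(\tilde X\ge\alpha Nd'W/2)\le\exp\big((4-\alpha\sqrt{C_0}/16)Nd'W\big)\le n^{-MW}.
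\]
Adding \eqref{eq:crowded} and taking $C_1$ large completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sieve}]
We may assume $K\le n$.

\emph{Size and time.} A level has $2MBdd'=O(K\log n)$ rows. There are $O(\log\frac1\kappa)$ narrow levels. On the wide levels, $\log D$ is multiplied by $1+\gamma$ at each step. It starts from at least $4\log\frac1\kappa$ and ends at most at $\log R+2\log\frac1\kappa$. So there are $O(\log\log4R)$ wide levels. A level is decoded in time $MY\polylog n$, and
\[
MY=O\big(DB\cdot\Theta\cdot(\Theta B)^\gamma\big)=O(K^{1+2\gamma})=O(K^{1+\beta}).
\]

\emph{A sufficient condition for finding an index.} Fix $v\in B_2^n$ and a level, and write $v=v'+v''$ as follows. On a narrow level, $v'=v$. On a wide level, obtain $v'$ by rounding each entry toward zero to a multiple of $\sqrt\eta$. In both cases $v',v''\in B_2^n$ and $\|v''\|_\infty^2\le\eta\le\lambda/4$.

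Suppose that $v_j^2\ge\lambda$, so that $|v'_j|\ge|v_j|/2$, and put $\theta_j=v_j^2/\lambda$. Consider a test that is clean for $(v',j)$ and does not drown $j$ with respect to $v''$. Since $B\ge C_0/\lambda$, both rows of the bucket of $j$ satisfy
\[
|\ip av-a(j)v'_j|\le\tfrac14\sqrt B|v'_j|+\tfrac18\sqrt B|v_j|\le\tfrac12\sqrt B|v'_j| .
\]
So $\ip av$ has the sign of $a(j)v_j$ and magnitude at least $\sqrt{C_0}/4\ge r$. By \eqref{eq:rows}, the product of the two signs is $c_{l,k}(j)$ in every $r$-reading.

Call $j$ \emph{masked} if at least $\alpha Nd'$ tests are clean for $(v',j)$ but drown $j$. This cannot happen on a narrow level. If $j$ is neither blocked for $v'$ nor masked, some block has at most $4\alpha dd'$ wrong bits for $j$. That block outputs $j$, by Lemma~\ref{lem:code}.

Level $0$ is narrow and has $\lambda=1/K$. Part (b) now follows from Lemma~\ref{lem:blocked} with $|Q|=1$ and a union bound over $j$.

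For (a), assign each $j$ with $v_j^2\ge1/K$ to the level with $\lambda\le v_j^2<\Theta\lambda$. We bound the energy of the indices that are blocked or masked on their own level.

\emph{Blocked indices on wide levels.} The vector $v'/\sqrt\eta$ has integer entries and $\ell_1$ norm at most $1/\eta$. So $v'$ takes at most $(2n+1)^{1/\eta}\le n^{2/\eta}$ values as $v$ ranges over $B_2^n$. Let $k=\lceil1/(\eta D)\rceil$. By Lemma~\ref{lem:blocked}, the probability that some such $v'$ has $k$ blocked indices is at most $n^{2/\eta+k-8Dk}\le n^{-5}$. Outside this event, for every $v$, the blocked indices assigned to the level have energy at most
\[
\frac{\Theta\lambda}{\eta D}=\frac{4\Theta^3B\lambda}{\gamma D}\le CD^{3\gamma-1}\le CD^{-1/2}.
\]
On the wide levels, $D$ is at least $\kappa^{-4}$ and at least doubles at each step. These energies therefore sum to $O(\kappa^2)$.

\emph{The remaining indices.} Call $j$ \emph{unlucky} if its level is narrow and it is blocked, or its level is wide and it is masked. Fix $v$ and a set $Q$ of assigned indices. On each narrow level, apply Lemma~\ref{lem:blocked} and use $Kv_j^2<2D$. On each wide level, apply Lemma~\ref{lem:flat} to $v''$ and use $D\theta_j=Kv_j^2$. That lemma applies because indices for which a test is clean lie in distinct buckets. The levels are independent, so
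\[
\Prob(\text{all of $Q$ is unlucky})\le n^{-4K\|v_Q\|_2^2}.
\]
We also have $K\|v_Q\|_2^2\ge|Q|$. Hence the probability that the unlucky indices have energy at least $\kappa^2$ is at most
\[
n^{-3K\kappa^2}\sum_{Q\subset[n]}n^{-|Q|}\le3n^{-3R}.
\]
A union bound over $\mathcal V$, and over the at most $n$ wide levels in the previous step, gives total failure probability at most $3n^{-2R}+n^{-4}\le1/n$.
\end{proof}

\subsection{Analysis of the demixing algorithms}

Let $\mathcal U$ be the set of unit vectors in $\Gamma\Sigma_{2s}$. It is a union of at most $n^{4s}$ unit spheres of subspaces of dimension at most $4s$. So it has an $n^{-4}$-net $\mathcal N\subset\mathcal U$ with $|\mathcal N|\le n^{4s}(3n^4)^{4s}\le n^{24s}$. For every $f\in\R^n$,
\begin{equation}\label{eq:dual}
\|\Gamma^Tf\|_*\le\sqrt2\,\sup_{u\in\mathcal U}|\ip fu| .
\end{equation}
In the next two lemmas, $n^{-2}\le\kappa\le1/2$.

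\begin{lemma}\label{lem:list}
Build the sieve with $R=24s$ and width $r+1$, and let the faults of $A_1$ be as in Theorem~\ref{thm:sieve}. With probability at least $1-2/n$, for all $x\in\mathcal U$ and all $r$-readings $\sigma$ of $A_1x$, the list $L=\textsc{Sieve}(\sigma)$ satisfies $\|(\Gamma^Tx)_{L^c}\|_*\le C\kappa$. For fixed $x$, the same bound holds for level $0$ alone, with probability at least $1-2n^{-7}$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:sieve}(a) to $\Phi^T\mathcal N$ and to $\Psi^T\mathcal N$. Let $x_0\in\mathcal N$ be nearest to $x$. Rows of $A_1$ have norm at most $\sqrt{B_0n}\le n^2$, so $\sigma$ is an $(r+1)$-reading of $A_1x_0$. In either half of $\Gamma^Tx_0$, any $2s$ coordinates outside $L$ have energy at most $C\kappa^2+2s/K=O(\kappa^2)$. Replacing $x_0$ by $x$ adds $O(n^{-4})$ to the norm. The last claim follows in the same way from Theorem~\ref{thm:sieve}(b).
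\end{proof}

The next lemma is a standard uniform form of the correlation estimate in~\cite{PVY}; compare~\cite{ABC}.

\begin{lemma}\label{lem:gauss}
Under Assumption~\ref{ass:unknown}, with probability at least $1-1/n$,
\[
\big|m_0^{-1}\ip{g(A_0x)+e}{A_0u}-\mu\ip xu\big|\le C\kappa\qquad\text{for all }x,u\in\mathcal U .
\]
\end{lemma}

\begin{proof}
Put $\omega(\xi)=g(\xi+n^{-3})-g(\xi-n^{-3})$. For $x_0,u_0\in\mathcal N$ and a row $a_i$ of $A_0$, let
\[
V_i=(g(\ip{a_i}{x_0})+e_i)\ip{a_i}{u_0},\qquad V_i'=\omega(\ip{a_i}{x_0})\,|\ip{a_i}{u_0}| .
\]
Both have subexponential norm $O(1)$, and $\E V_i=\mu\ip{x_0}{u_0}$. By Fubini's theorem and the growth bound on $g$,
\[
\E V_i'\le\E[\omega(\xi)(1+|\xi|)]\le Cn^{-3}\int\ee^{-\zeta^2/4}\,dg(\zeta)=O(n^{-3}).
\]
Apply Bernstein's inequality~\cite{Ver} and a union bound over $\mathcal N^2$. With probability at least $1-1/(2n)$, all the averages of $V_i$ and of $V_i'$ are within $\kappa$ of their means. With the same probability, $\|a_i\|_2\le n$ and $|e_i|\le n$ for all $i$.

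On these events, let $x_0,u_0$ be the net points nearest to $x,u$. Since $g$ is monotone,
\[
|(g(\ip{a_i}x)+e_i)\ip{a_i}u-V_i|\le V_i'+O(n^{-2}).
\]
Averaging over $i$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:step}
Let $t,t'\in\Sigma_s$, let $b\in\R^{2n}$, and put $t''=\mathcal P(t'+b)$. Then
\[
\|t''-t\|_2\le4\varepsilon\|t'-t\|_2+2\|b-\Gamma^T\Gamma(t-t')\|_* .
\]
\end{lemma}

\begin{proof}
Let $J=\supp t\cup\supp t''$. The vector $t''$ is at least as close to $(t'+b)_J$ as $t$ is. Hence $\|t''-t\|_2\le2\|t'+b-t\|_*$. Now write
\[
t'+b-t=(\Gamma^T\Gamma-I)(t-t')+\big(b-\Gamma^T\Gamma(t-t')\big).
\]
A $2s\times2s$ submatrix of $\Phi^T\Psi$ consists of four blocks of norm at most $\varepsilon$, so it has norm at most $2\varepsilon$. The first term therefore has $\|\cdot\|_*$ norm at most $2\varepsilon\|t-t'\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown} and Corollary~\ref{cor:onebit}]
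We first check that the observations give a reading. The function $G(u)=g(u)-g(-u)$ is odd and nondecreasing, and
\[
\frac2\Lambda\le2\mu=\E\big[|\xi|\,G(|\xi|)\big]\le G(r)+2\Lambda\,\E\big[|\xi|(1+|\xi|)\mathbf 1\{|\xi|>r\}\big].
\]
So $G(r)\ge1/\Lambda$ for some $r\ge1$ depending only on $\Lambda$. We have $y_+-y_-=G(A_1x)+\bar e$, where $\bar e$ is a difference of averaged noise vectors. Mark row $i$ faulty if $|\bar e_i|\ge1/\Lambda$. With $O(\Lambda^4)$ copies, Chebyshev's inequality bounds the probability of this by $p_0$. The faults are independent and do not depend on $x$. Thus $\sign(y_+-y_-)$ is an $r$-reading of $A_1x$.

Work on the events of Lemmas~\ref{lem:list} and~\ref{lem:gauss}. Together with \eqref{eq:dual}, they give
\begin{equation}\label{eq:proxy}
\|b-\mu\Gamma^T\Gamma t\|_*\le C\kappa .
\end{equation}
This holds for all $t$ in case (a), and for the fixed $t$ in case (b). In both cases, the exact signs of $A_1\Gamma t^k$ form a reading for the normalization of $\Gamma t^k$, if that vector is nonzero. So the uniform part of Lemma~\ref{lem:list} gives $\|(\Gamma^T\Gamma t^k)_{L_k^c}\|_*\le C\kappa\|t^k\|_2$.

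We have $\|t\|_2\le(1-\varepsilon)^{-1/2}$ and $\mu\le2\Lambda$. Lemma~\ref{lem:step} with target $\mu t$ now yields
\[
\|t^{k+1}-\mu t\|_2\le(0.8+C\kappa)\|t^k-\mu t\|_2+C\kappa .
\]
Replacing $\kappa$ by a small constant multiple of it and iterating proves the error bound.

Every list has at most $K^{1+\beta}\polylog n$ elements, where $K=O(s/\kappa^2)$. An entry of $b$ costs $O(m_0)$ operations, and an entry of $A_1\Gamma t^k$ or $\Gamma^T\Gamma t^k$ costs $O(s)$. There are $O(\log n)$ iterations, which gives the running time.

For the corollary, take $\Phi=I$ and $g=\sign$, so that $\mu=\sqrt{2/\pi}$, and omit everything that involves $\Psi$. Then \eqref{eq:proxy} reads $\|b-\mu w\|_*\le C\kappa$. Hence $\mathcal P(b)/\mu$ is within $O(\kappa)$ of $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
If $s\le\log^6n$, use Theorem~\ref{thm:unknown}(b). Otherwise, find $L$ from level $0$ as above, and replace $A_0$ by the following rows. We describe them in the coordinates $v=\Phi^Tx$; the same is done for $\Psi$.

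Let $P=\lceil\kappa^{-2}\log^6n\rceil$, and draw $\xi^1,\dots,\xi^P\sim N(0,I_n)$. Let $H$ be the $\pm1$ Walsh--Hadamard matrix whose order $B$ lies in $[s/\log^6n,\,2s/\log^6n)$. To form a \emph{group} of rows, draw for each $l\le P$ fresh uniform signs $\sigma_j$ and a uniform map $h:[n]\to[B]$, and take
\[
a(j)=|\xi^l_j|\,\sigma_j\,H_{k,h(j)},\qquad k=1,\dots,B.
\]
Each row is a standard Gaussian vector. We use $\lceil C\log n\rceil$ groups, all with the same $\xi^l$. This makes $O(\kappa^{-2}s\log n)$ rows.

For a group, let $Z_j$ be the average over its rows of $a(j)$ times the observation. Let $b_j$ be the median of $Z_j$ over the groups. After $P$ fast Walsh--Hadamard transforms per group, each $b_j$ costs $O(P\log n)$ operations. We return $\widehat t=\mathcal P(b_L)$, within the stated time.

Condition on the $\xi^l$. The groups are then independent. Each row has independent uniform signs. The rows of a group are pairwise independent, because distinct rows of $H$ agree in exactly half their positions. The conditional mean of $(Z_j)_j$ is $\bar\phi=P^{-1}\sum_l\phi^l$, where
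\[
\phi^l_j=|\xi^l_j|\;\E_\sigma\Big[\sigma_j\,g\Big(\sum_i\sigma_i|\xi^l_i|v_i\Big)\Big].
\]
Unconditionally, the $\phi^l$ are i.i.d.\ with mean $\mu v$. Bessel's inequality gives $\|\phi^l\|_2^2\le C\|\xi^l\|_\infty^2(1+\|\xi^l\|_\infty^2)$, which has expectation $O(\log^2n)$. By Markov's inequality, $\|\bar\phi-\mu v\|_2\le\kappa$ with probability $1-O(\log^{-4}n)$.

By pairwise independence, the conditional variance of $Z_j$ is at most
\[
\frac{C}{P^2B}\sum_l(\xi_j^l)^2\Big(1+\sum_iv_i^2(\xi^l_i)^2\Big)\le\frac{C'}{PB}\Big(1+\max_i\frac1P\sum_l(\xi_i^l)^4\Big).
\]
Truncate $(\xi_i^l)^4$ at $C\log^2n$ and apply Hoeffding's inequality. This shows that the maximum is at most $4$ with probability at least $1-1/n$. The variance is then $O(\kappa^2/s)$. By Chebyshev's inequality in each group and Chernoff's bound across groups, $|b_j-\bar\phi_j|\le C\kappa/\sqrt s$ for all $j$, with probability at least $1-1/n$.

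Combining these bounds with Lemma~\ref{lem:list} gives $\|b_L-\mu\Gamma^Tx\|_*\le C\kappa$. Lemma~\ref{lem:step} with $t'=0$ bounds the error by $4\varepsilon\mu\|t\|_2+C\kappa\le5\mu\varepsilon+C\kappa$. Finally, rescale $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
The averaged noise $\bar e$ has independent entries of subgaussian norm $O(\tau/\sqrt q)$. We have $g^{-1}(\bar y)=A'x+e'$ with $|e'_i|\le|\bar e_i|/l_1$. Put $\zeta=C\tau/(l_1\sqrt q)$, and mark a row of $A_1$ faulty if $|\bar e_i|/l_1>\zeta$. For large $C$, this has probability at most $p_0$. Also, with probability at least $1-1/n$, the part of $\bar e/l_1$ that belongs to $A_0$ has norm at most $\zeta\sqrt{m_0}$.

Use Lemma~\ref{lem:list} with $r=1$, and Lemma~\ref{lem:gauss} with the identity link and no noise. Let $f=\Gamma(t-t^k)$. If $\|f\|_2>\zeta$, then $\sign\rho_1$ is a $1$-reading of $A_1f/\|f\|_2$. If not, then $\|\Gamma^Tf\|_2\le\sqrt2\zeta$. In both cases,
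\[
\|(\Gamma^Tf)_{L_k^c}\|_*\le C\kappa\|f\|_2+\sqrt2\,\zeta .
\]
Lemma~\ref{lem:gauss} gives $\|A_0u\|_2\le C\sqrt{m_0}$ on $\mathcal U$. With \eqref{eq:dual}, it also gives
\[
\|m_0^{-1}\Gamma^TA_0^T\rho_0-\Gamma^Tf\|_*\le C\kappa\|f\|_2+C\zeta .
\]
If the constant $\kappa$ is small enough, Lemma~\ref{lem:step} yields $\|t^{k+1}-t\|_2\le0.9\|t^k-t\|_2+C\zeta$. Since $q=m/m_*$, the error bound follows. The time is counted as for Algorithm~\ref{alg:unknown}.
\end{proof}

\subsection{The lower bound}

We use a change of measure that is familiar from adaptive sensing; see for example~\cite{ACD}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $s'=s-1$ and $\delta=4\kappa/\sqrt{s'}\le1$. Take $s'$ disjoint groups of $N=\lfloor(n-1)/s'\rfloor\ge100$ indices in $[n-1]$. Let $w$ equal $\delta$ at one independent uniform index in each group, let $w_n=\sqrt{1-16\kappa^2}$, and let $w$ vanish elsewhere.

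In each group, guess the index at which the estimate is largest. A wrong guess adds at least $\delta^2/2$ to the squared error, so a successful run has at most $s'/8$ wrong guesses. At most $s'/4$ groups receive more than $T'=4T/s'$ reads. Hence there is a group in which, with probability at least $\frac23\cdot\frac78-\frac14=\frac13$, the guess is right and at most $T'$ entries are read. Let $J$ be the planted index of this group, and stop the algorithm if it tries to exceed $T'$ reads there.

Condition on the random choices of the algorithm, the other planted indices, all columns outside the group, and $y_i'=\delta A_{iJ}+e_i$ for all $i$. This fixes $y$ and leaves $J$ uniform. We have $\max_i(y_i')^2\le C\log m$ with probability at least $11/12$. So we can fix a conditioning with this property under which the guess is right with probability at least $1/4$.

Given $J=j$, the entries of the group are independent. They are standard normal, except that
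\[
A_{ij}\sim N\Big(\frac{\delta y_i'}{1+\delta^2},\,\frac1{1+\delta^2}\Big).
\]
Let $\Prob_j$ be the resulting law of the transcript. Let $\Prob_0$ be its law when all entries of the group are standard normal. By the chain rule, each read in column $j$ adds at most $C\delta^2\log m$ to $\mathrm{KL}(\Prob_0\|\Prob_j)$, and other reads add nothing. The average of these divergences over $j$ is therefore at most $C\delta^2T'\log m/N$. Pinsker's and Jensen's inequalities give
\[
\frac14\le\frac1N+\sqrt{\frac{C\delta^2T'\log m}{2N}} .
\]
Thus $T=s'T'/4\ge c\,s'N/(\delta^2\log m)\ge c'ns/(\kappa^2\log m)$.
\end{proof}

\section{Conclusion}\label{sec:con}

With a suitable measurement matrix, two sparse components can be separated from nonlinear observations in time polynomial in $s$ and $\log n$. This holds for every sufficiently incoherent pair of bases, for an unknown monotone link, and for all signals at once. At fixed accuracy and for $s\le n^{1-\beta}$, the number of observations is within a factor $O(\log\log s)$ of the optimum.

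Three questions remain open. We do not know whether the factor $\log\frac1\kappa+\log\log s$ is necessary for uniform recovery in sublinear time. Our uniform decoders take slightly more than quadratic time in $s$, and almost linear time may be possible for one basis or for structured pairs. Finally, the sieve reads signs, so even links such as the one in phase retrieval are not covered.

\end{document}
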